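# The Cost of Walking: Sharp Slowdown Bounds for Federated Random Walk Averaging over Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated random walk averaging (FedRW) replaces the $Q$ local updates of federated averaging (FedAvg) by $Q$ updates along a walk in a directed device-to-device network. Each chain then sees more data, which suggests that walking should never be much slower than staying at one client. We test this on least-squares problems by comparing the exact mean-square contraction rates of the two methods on the same data. If every position of a chain has the distribution from which FedAvg samples its clients, FedRW is at most $12Q^{1/3}$ times slower, regardless of the network, dimension, condition number and number of chains. The exponent $1/3$ is sharp. It is attained on a directed ring whose clients share a minimizer, even if FedRW tunes its own learning rate. For reversible walks the worst-case slowdown drops to a constant, which we determine exactly as $\max_{\theta>0}(1-e^{-\theta})(1+1/\theta)=1.2984\ldots$. Finally, on any directed network, giving $M\ge2$ Markov chains geometrically distributed lengths limits the slowdown to $1.2985\,M/(M-1)$.

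## I. Introduction

### A. Motivation

In FedAvg [2], each selected client performs $Q$ gradient steps, and the server averages the results. Wang *et al.* [1] proposed FedRW, in which the model moves to a neighboring client after every step. They model the network as a directed graph, because a wireless link may work in one direction only.

Walking can help a great deal. If only one client has information about some coordinate of the model, a chain has up to $Q$ chances to meet that client, whereas a local run has one. We ask the opposite question:

*On the same data, with the same number of updates and the same use of every client, how much slower than FedAvg can FedRW be?*

For a scalar least-squares model and a learning rate at most the inverse smoothness constant, Hölder's inequality shows that FedRW is never slower. In higher dimension the updates of different clients do not commute. A sequence of clients can carry the error vector around a closed loop and return it to the server almost unchanged. We determine how large this effect can be and how to remove it.

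### B. Related Work

Table I summarizes the closest results. For error-free FedRW, [1] states a contraction factor $1-\mu/L$ that does not depend on $Q$. A convex convergence bound for a decentralized variant appears in [3]. For quadratic losses, Charles and Konečný [4] describe FedAvg exactly and show that local steps can improve its conditioning. Hence a rate $1-\mu/L$ does not show that FedRW keeps up with FedAvg.

Li and Lyu [5] prove sharp bounds for sequential federated learning. By comparing upper bounds, they find it preferable to parallel training under high heterogeneity. Their bounds are worst-case over a function class, and their upper bounds require a learning rate $O(1/(LQ))$, with $Q$ the number of sequential updates per round. We compare true rates on each instance and allow learning rates up to $1/L$.

For a single unending walk, [6] and [7] give bounds in terms of mixing, and [8] orders walks by the asymptotic covariance of the iterates. Non-reversible walks are found to be beneficial in [6], [8]. For chains that restart from a server, we find that only non-reversible walks can be much slower than staying put.

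Slow cyclic orders of linear updates are well known [9], [10], as are noncommutative obstacles to comparing sampling with and without replacement [11], [12]. In those works the benchmark is a random order. Our benchmark is repetition of one client, and our chains start afresh at a random client in every round. To our knowledge this comparison has not been studied.

**Table I. Comparison with related results.**

| Work | Comparison | Type of result |
|---|---|---|
| [1], [3] | Parallel walks and FedAvg | Upper bounds and experiments |
| [4] | FedAvg and one step per round | Exact quadratic dynamics, no walk |
| [5] | Sequential and parallel training | Class-wise bounds, small learning rates |
| [8] | Two unending walks | Asymptotic covariance |
| This paper | FedRW and FedAvg on the same instance | Sharp order $Q^{1/3}$; sharp constant if reversible |

Several ingredients are borrowed. Transporting a vector by slowly turning projections is known in physics as Zeno dragging [13], [14]. Our resolvent comparison follows the method behind the Peskun ordering [15], [16] and its non-reversible analogue [17]. The scalar constant $1.2984\ldots$ also occurs in the comparison of gradient flow with ridge regression [18]. A geometric number of local steps is used, for a different purpose, in [19].

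### C. Contribution and Organization

- **A universal upper bound.** FedRW with any stationary route is at most $12Q^{1/3}$ times slower than FedAvg (Theorem 1). No mixing assumption is needed.
- **A matching directed ring.** One instance forces a slowdown of order $Q^{1/3}$ for every number of chains and every FedRW learning rate in $(0,2/L]$ (Theorem 2).
- **The exact cost of reversible walks.** Their worst-case slowdown is $1.2984\ldots$ for every number of chains (Theorem 3).
- **A remedy for one-way links.** Random chain lengths restore a constant slowdown without changing the transition matrix (Theorem 4).

Section II gives the model and Section III formulates the problem. Section IV treats directed networks, Section V gives the two remedies, and Section VI concludes. The longer proofs are in the appendices.

## II. System Model

### A. Learning Objective

There are $U$ clients. Client $i$ has a convex quadratic loss $f_i$ on $\mathbb R^d$ with Hessian $H_i$. The objective is $\sum_i\pi_if_i$, where $\pi$ is a positive probability vector and $\sum_i\pi_iH_i\succ0$. The Hessians and minimizers may differ arbitrarily between clients.

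**Assumption 1.** Each update at client $i$ is an unconstrained gradient step, with learning rate $\lambda$, on a fresh mini-batch loss. This loss is quadratic, its law depends only on $i$, and its Hessian $\hat H$ satisfies $0\preceq\hat H\preceq LI$ and $\mathbb E\hat H=H_i$. Given the routes, all mini-batches are independent.

This covers least-squares regression with full or stochastic gradients. We write $G_i=\lambda H_i$ and use $\|\cdot\|$ for the Euclidean and operator norms.

### B. Network and Routing Model

A *route* is a random sequence of clients $(i_1,\dots,i_Q)$ that follows the links of a directed graph, with self-loops allowed. All transmissions succeed, as in the ideal FedRW of [1]. Thus none of the slowdown below is due to packet errors.

**Definition 1.** A route is *stationary* if every $i_q$ has law $\pi$. A stationary route is *Markov* if it is a Markov chain with a fixed transition matrix $P$. It is *reversible* if, in addition, $\pi_iP_{ij}=\pi_jP_{ji}$ for all $i,j$.

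Stationarity makes the comparison fair, since both methods then use each client equally often at each step.

## III. FedRW and Problem Formulation

### A. Federated Random Walk Averaging

In each round the server sends its model along $M$ independent routes. Every visited client makes one update, and the server averages the $M$ final models. Rounds are independent. FedAvg is the special case $P=I$.

Consider two runs with different initial models and the same random choices. One chain multiplies their difference by
$$T=(I-\lambda\hat H_Q)\cdots(I-\lambda\hat H_1).$$
One round multiplies it by the average $\bar T$ of $M$ independent copies of $T$. Let $\Phi_t$ be the product of $t$ independent copies of $\bar T$.

**Definition 2.** The *mean-square rate* is $\rho=\lim_{t\to\infty}(\mathbb E\|\Phi_t\|_F^2)^{1/t}$, and the *gap* is $\gamma=1-\rho$.

If one model minimizes all mini-batch losses, then $\rho$ is the exact linear rate of convergence to it from the worst initial point. Otherwise $\rho$ is the rate at which the initial model is forgotten. We do not compare the error floors that remain in that case.

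### B. Problem Formulation

Let $\gamma_{\rm rw}$ and $\gamma_{\rm avg}$ be the gaps of FedRW and FedAvg with the same data and the same $\pi$, $M$ and $Q$. We seek the largest possible *slowdown* $\gamma_{\rm avg}/\gamma_{\rm rw}$. Both gaps are determined by
$$K=\mathbb E[\bar T\otimes\bar T]=\tfrac1M\,\mathbb E[T\otimes T]+\left(1-\tfrac1M\right)\mathbb ET\otimes\mathbb ET. \tag{1}$$

**Lemma 1.** *The rate $\rho$ exists and equals the spectral radius $\operatorname{spr}(K)$. If $K$ is symmetric, $\rho$ is its largest eigenvalue. Moreover,*
$$\operatorname{spr}(\mathbb ET)^2\le\rho\le\|\mathbb E[\bar T^\top\bar T]\|\le\|\mathbb E[T^\top T]\|. \tag{2}$$

*Proof.* Since $K^t=\mathbb E[\Phi_t\otimes\Phi_t]$,
$$\|K^t\|\le\mathbb E\|\Phi_t\|_F^2=\langle\operatorname{vec}I,K^t\operatorname{vec}I\rangle\le d\,\|K^t\|.$$
Gelfand's formula gives the first claim. Suppose that $K$ is symmetric and $\rho>0$ is not an eigenvalue. Then the inner product equals $c(-\rho)^t+o(\rho^t)$ with $c\ge0$. This contradicts the left inequality for large odd $t$.

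The three inequalities in (2) follow, respectively, from $\mathbb E\Phi_t=(\mathbb ET)^t$, from conditioning on each round in turn, and from convexity of the squared norm. ∎

For FedAvg, $\mathbb ET$ is the symmetric matrix $S=\sum_i\pi_i(I-G_i)^Q$. Hence
$$\gamma_{\rm avg}\le1-\|S\|^2\le2(1-\|S\|). \tag{3}$$

## IV. Convergence Analysis over Directed Networks

### A. Upper Bound on the Slowdown

**Theorem 1.** *For every stationary route, all $M,Q\ge1$ and $0<\lambda\le1/L$,*
$$\gamma_{\rm avg}\le12\,Q^{1/3}\,\gamma_{\rm rw}.$$

*Proof.* Fix a unit vector $x$. Put $\hat G_q=\lambda\hat H_q$, $x_0=x$ and $x_q=(I-\hat G_q)x_{q-1}$. Define
$$\ell=1-\mathbb E\|x_Q\|^2,\qquad e_q=\mathbb E[x_{q-1}^\top\hat G_qx_{q-1}]=\mathbb E[x_{q-1}^\top G_{i_q}x_{q-1}].$$
We have $\|x_{q-1}\|^2-\|x_q\|^2=x_{q-1}^\top(2\hat G_q-\hat G_q^2)x_{q-1}$ and $\hat G_q^2\preceq\hat G_q$. Therefore $\sum_qe_q\le\ell$.

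We first bound how far a chain can move the vector in $k$ steps. By stationarity, $\mathbb E[x^\top\hat G_qx]=e_1\le\ell$ for every $q$. Using $\|x_k\|\le1$ and the Cauchy–Schwarz inequality,
$$\mathbb E\|x-x_k\|^2\le2\,\mathbb E\langle x,x-x_k\rangle=2\sum_{q=1}^k\mathbb E[x^\top\hat G_qx_{q-1}]\le2\sqrt{ke_1\ell}\le2\sqrt k\,\ell. \tag{4}$$

The matrices $N_i=I-(I-G_i)^Q$ satisfy $0\preceq N_i\preceq I$ and $N_i\preceq QG_i$. Write $x=x_{q-1}+(x-x_{q-1})$ and use stationarity again. For every $q$,
$$x^\top(I-S)x=\mathbb E[x^\top N_{i_q}x]\le2Qe_q+2\,\mathbb E\|x-x_{q-1}\|^2.$$
Average this over $q=1,\dots,k$ with $k=\lceil Q^{2/3}\rceil\le Q$. By (4),
$$1-\|S\|\le\left(\frac{2Q}k+4\sqrt{k-1}\right)\ell\le6Q^{1/3}\ell .$$
Finally, choose $x$ to be a top eigenvector of $\mathbb E[T^\top T]$. Then $\ell\le\gamma_{\rm rw}$ by (2), and (3) completes the proof. ∎

**Remark 1.** Stationarity cannot be weakened to equal total use of the clients. Take the classical example with $Q\ge3$ clients in $\mathbb R^2$, where client $q$ projects onto the line at angle $2\pi q/Q$. The fixed route $1,\dots,Q$ multiplies the first basis vector by $\cos^Q(2\pi/Q)$. Thus $\gamma_{\rm rw}=O(1/Q)$, while $\gamma_{\rm avg}\ge1/2$. A random starting client destroys this example, because the first update already halves the mean squared error. A lower bound for stationary routes needs one vector that survives from almost every starting client.

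### B. Matching Lower Bound

**Theorem 2.** *For every $Q\ge8$ there are $U=4Q^2$ losses $f_i(w)=\frac12w^\top H_iw$, with $L=1$ and $d\le5Q^{1/3}$, for which the following holds with full gradients, uniform $\pi$ and every $M\ge1$.*

1. *FedAvg with $\lambda=1$ has $\gamma_{\rm avg}\ge1/3$.*
2. *FedRW on the directed ring $i\to i+1 \pmod U$ has $\gamma_{\rm rw}\le70\,Q^{-1/3}$ for every $\lambda\in(0,2]$.*

*Consequently, the worst-case slowdown over stationary routes is $\Theta(Q^{1/3})$.*

*Proof.* See Appendix A. ∎

**Remark 2.** In the construction, every client has curvature of order $1/Q$ along a common vector $x$. This is enough for $Q$ local steps to contract $x$ by a constant factor. Each client also has a stiff direction whose overlap with $x$ is about $r$. Along the ring, the stiff directions drag the error away from $x$ within about $Q/n$ steps and return it at step $Q$.

At $\lambda=1$, the chain reduces the error by about $r^2$ on entry and exit, by $n/(Qr^2)$ through dragging, and by $1/n$ through the weak curvature. These three terms balance at $r^2=1/n=Q^{-1/3}$.

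**Remark 3.** The clients in Theorem 2 share a minimizer, and no chain visits a client twice. The bounds on $\gamma_{\rm rw}$ in Theorems 1 and 2 use only (2), which holds for any dependence among the $M$ chains. They therefore also cover stationary routes chosen to be disjoint, as [1] requires. The constants are not optimized. Theorem 2 concerns growth in $Q$ and gives no information about chains as short as those simulated in [1].

## V. Route Design for a Constant Slowdown

Both remedies involve the constant
$$C_*=\max_{\theta>0}\,(1-e^{-\theta})\left(1+\frac1\theta\right)=1.2984\ldots$$
They rest on one comparison, in which the chain length is averaged with geometric weights.

Let $A_i$ be symmetric matrices of any common size with $0\preceq A_i\preceq I$. Take a Markov route, continued indefinitely, and set $z=1-1/Q$. Define
$$Y_k=\mathbb E[A_{i_k}\cdots A_{i_1}],\qquad Y=(1-z)\sum_{k\ge1}z^{k-1}Y_k,\qquad \Psi=(1-z)\sum_i\pi_iA_i(I-zA_i)^{-1}.$$
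Thus $\Psi$ is the value of $Y$ when $P=I$. Also define
$$c_Q=\sup_{0<a<1}\,(1-a^Q)\left(1+\frac a{Q(1-a)}\right).$$

**Lemma 2.** *For all vectors $x,y$,*
$$(y^\top Yx)^2\le(x^\top\Psi x)(y^\top\Psi y). \tag{5}$$
*Moreover, $c_Q\le C_*$ and*
$$I-\Psi\preceq I-\sum_i\pi_iA_i^Q\preceq c_Q(I-\Psi). \tag{6}$$

*Proof.* By continuity we may assume $A_i\succ0$. Work with vector-valued functions on the clients, with inner product $\langle u,u'\rangle=\sum_i\pi_iu_i^\top u_i'$. Let $(Au)_i=A_iu_i$ and $(Pu)_i=\sum_jP_{ij}u_j$, and let $Jx$ be the constant function $x$. Stationarity gives $\|P\|\le1$. The Markov property gives
$$Y_k^\top=J^*A(PA)^{k-1}J,\qquad Y^\top=(1-z)J^*(A^{-1}-zP)^{-1}J. \tag{7}$$

Put $D=(A^{-1}-zI)/(1-z)\succ0$, so that $\Psi=J^*D^{-1}J$. For $u=(1-z)(A^{-1}-zP)^{-1}Jy$,
$$\langle u,Du\rangle\le\frac{\langle u,(A^{-1}-zP)u\rangle}{1-z}=\langle u,Jy\rangle\le\langle u,Du\rangle^{1/2}(y^\top\Psi y)^{1/2}.$$
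Hence $\langle u,Du\rangle\le y^\top\Psi y$. Since $y^\top Yx=\langle u,Jx\rangle$, a second application of Cauchy–Schwarz proves (5).

For a scalar $a\in(0,1)$,
$$1-\frac{(1-z)a}{1-za}=\left(1+\frac a{Q(1-a)}\right)^{-1},\qquad a^{Q-1}\le\frac1{1+(Q-1)(1-a)}=\frac{1-z}{1-za}. \tag{8}$$
Applying these relations to the eigenvalues of each $A_i$ gives (6). Finally, substituting $a=e^{-\theta/Q}$ yields
$$c_Q=\sup_{\theta>0}\,(1-e^{-\theta})\left(1+\frac1\theta-\frac{\chi(\theta/Q)}Q\right),\qquad\chi(t)=\frac1t-\frac1{e^t-1}>0. \tag{9}$$
Thus $c_Q\le C_*$. ∎

### A. Reversible Walks

**Theorem 3.** *For every reversible route, all $M,Q\ge1$ and $0<\lambda\le1/L$,*
$$\gamma_{\rm avg}\le C_*\,\gamma_{\rm rw}.$$
*For each fixed $M$, no smaller constant is valid for all $Q$, even with four clients, $d=3$ and an irreducible walk.*

*Proof.* Appendix B proves the inequality, and Appendix C proves sharpness. ∎

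**Remark 4.** Theorem 3 covers the Metropolis–Hastings walk on two-way links used in [3], when it is started from its stationary law. It also isolates the cause of the slowdown in Theorem 2. Keep the same data and ring, but step left or right with equal probability. A chain now meets only about $\sqrt Q$ distinct clients instead of $Q$. Yet at $\lambda=1$ its gap rises from $O(Q^{-1/3})$ to at least $1/(3C_*)>1/4$.

### B. Random Chain Lengths

A reversible walk cannot use a one-way link. When such links are needed, we keep $P$ and change the stopping rule. After each update, the current client returns the model to the server with probability $1/Q$ and forwards it otherwise. The expected number of updates per chain is still $Q$.

Let $\gamma_{\rm geo}$ be the resulting gap. The benchmark remains FedAvg with exactly $Q$ local steps.

**Theorem 4.** *For every Markov route, all $M\ge2$, $Q\ge1$ and $0<\lambda\le1/L$,*
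$$\gamma_{\rm avg}\le C_*\,\frac M{M-1}\,\gamma_{\rm geo}.$$

*Proof.* Take $A_i=I-G_i$ in Lemma 2. The matrix $T$ of a randomly stopped chain satisfies $\|T\|\le1$ and $\mathbb ET=Y$, and Lemma 1 applies unchanged. By (5), $\|Y\|\le\|\Psi\|$. Independence of the chains gives
$$\mathbb E[\bar T^\top\bar T]=\tfrac1M\mathbb E[T^\top T]+\left(1-\tfrac1M\right)Y^\top Y.$$
So (2) yields $\gamma_{\rm geo}\ge(1-1/M)(1-\|\Psi\|^2)$.

By (6), $\|S\|\le\|\Psi\|$ and $1-\|S\|\le C_*(1-\|\Psi\|)$. Therefore $1-\|S\|^2\le C_*(1-\|\Psi\|^2)$, and (3) completes the proof. ∎

**Remark 5.** The rule costs one local coin flip per hop and needs no knowledge of the data or topology. It does require every client to be able to reach the server. A synchronous round also waits for the longest chain, whose expected length is $O(Q\log M)$.

## VI. Conclusion

We determined how much contraction speed FedRW can lose against FedAvg on least-squares problems. The worst case is $\Theta(Q^{1/3})$ for stationary routes on directed networks and exactly $C_*$ for reversible walks. Geometric chain lengths reduce the directed Markov case to at most $C_*M/(M-1)$.

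Two questions remain. The first is the corresponding exponent for general smooth convex losses, since (4) uses linearity of the gradients. The second is the worst-case slowdown in fixed dimension, since our ring uses dimension of order $Q^{1/3}$.

## Appendix A: Proof of Theorem 2

We first show that gradient steps nearly return to their starting point whenever some nearly closed path has a small cost.

**Lemma 3.** *Let $0\preceq B_q\preceq I$ and $T=(I-B_Q)\cdots(I-B_1)$, and let $x$ be a unit vector. Suppose that $u_q-u_{q-1}=B_q^{1/2}h_q$ for $q=1,\dots,Q$. Then*
$$1-x^\top Tx\le2\|u_0-x\|^2+\|u_Q-x\|^2+4\sum_q\|h_q\|^2+6\sum_qu_{q-1}^\top B_qu_{q-1}.$$

*Proof.* Let $x_0=x$, $x_q=(I-B_q)x_{q-1}$ and $y_q=x_q-u_q$. Put $p_q=B_q^{1/2}y_{q-1}$ and $g_q=B_q^{1/2}u_{q-1}$. Then
$$y_q=y_{q-1}-B_q^{1/2}(p_q+g_q+h_q).$$
Expanding the square and using $B_q\preceq I$ gives $\|y_q\|^2\le\|y_{q-1}\|^2-\|p_q\|^2+\|g_q+h_q\|^2$. Summing over $q$,
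$$\|y_Q\|^2+\sum_q\|p_q\|^2\le\|u_0-x\|^2+2\sum_q\left(\|g_q\|^2+\|h_q\|^2\right). \tag{10}$$
Also $1-\|x_Q\|^2\le2\sum_qx_{q-1}^\top B_qx_{q-1}=2\sum_q\|p_q+g_q\|^2$. Hence
$$1-x^\top x_Q=\frac{1-\|x_Q\|^2+\|x_Q-x\|^2}2\le2\sum_q\left(\|p_q\|^2+\|g_q\|^2\right)+\|y_Q\|^2+\|u_Q-x\|^2.$$
Substituting (10) proves the claim. ∎

**Step 1: Construction.** Put $\varepsilon=Q^{-1/3}\le1/2$ and $r=\sqrt{2\varepsilon}$. The Hessians are block diagonal, with one block for each $n\in\{0,1,2,4,8,\dots\}$ such that $n\le1/(4\varepsilon)$. Different blocks handle different learning rates. We now describe block $n$.

On $\mathbb R^{2n+2}$, let $O$ be the direct sum of the scalar $1$, the plane rotations by $2\pi k/Q$ for $k=1,\dots,n$, and the scalar $-1$. Let $b$ be the last basis vector, so that $Ob=-b$. Define the unit vectors
$$v=\frac{(1;\ \sqrt2,0;\ \dots;\ \sqrt2,0;\ 0)}{\sqrt{2n+1}},\qquad x=\sqrt{1-r^2}\,v+rb,\qquad s=\frac{x-Ox}{\|x-Ox\|}.$$
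Then
$$O^Qv=v,\qquad\|x-Ox\|\ge2r,\qquad\|v-x\|^2\le2r^2=4\varepsilon. \tag{11}$$
The reflection $R=I-2ss^\top$ exchanges $x$ and $Ox$. Hence the orthogonal matrix $W=RO$ fixes $x$. Put $s_j=W^{-j}s$.

Write $\mathbb R^{2n+2}=\mathbb Rx\oplus Z$ with $Z=x^\perp$. The block acts on $\mathbb Rx\oplus Z\oplus Z$, obtained by adding a second copy of $Z$. For $j=1,\dots,Q^2$, set
$$H_j=\left(\frac14s_js_j^\top+\frac1{4Q}xx^\top\right)\oplus I_Z .$$
Let $\Gamma(\alpha x,z_1,z_2)=(\alpha x,-z_2,z_1)$. This map is orthogonal, satisfies $\Gamma^4=I$, and has fixed space $\mathbb Rx$. Define the other three quarters of the ring by
$$H_{j+Q^2}=\Gamma H_j\Gamma^{-1}. \tag{12}$$
Then (12) holds for all $j$ modulo $U$, and $0\preceq H_j\preceq I$.

Block $n$ has dimension $4n+3$, which is at most $7n$ for $n\ge1$. The total dimension is therefore at most $3+7/(2\varepsilon)\le5Q^{1/3}$.

**Step 2: FedAvg is fast.** Let $\lambda=1$ and consider any block. For $1\le j\le Q^2$ we have $2QH_j\succeq\operatorname{diag}(\frac12,0,2I)$ on $\mathbb Rx\oplus Z\oplus Z$. Since inversion reverses the semidefinite order,
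$$(I-H_j)^{2Q}\preceq(I+2QH_j)^{-1}\preceq\operatorname{diag}\left(\tfrac23,\ I,\ \tfrac13I\right).$$
Conjugation by $\Gamma$ exchanges the last two blocks on the right. Averaging over the ring gives $\mathbb E[T^\top T]\preceq\frac23I$. In particular $\sum_jH_j\succ0$, and (2) gives $\gamma_{\rm avg}\ge1/3$.

**Step 3: A cheap loop.** Fix $\lambda\in(0,2]$. Work in the block with the largest $n\le\lambda/(8\varepsilon)$. By the choice of block indices,
$$n\le\frac\lambda{8\varepsilon}\le2n+1. \tag{13}$$
Define
$$\varphi(q)=\langle v,O^qv\rangle=\frac1{2n+1}\sum_{|k|\le n}e^{2\pi\mathrm ikq/Q}.$$
As $2n+1\le Q$, Parseval's identity gives
$$\sum_{q=0}^{Q-1}\varphi(q)^2=\frac Q{2n+1},\qquad\sum_{q=1}^Q\big(\varphi(q)-\varphi(q-1)\big)^2\le\frac Q{(2n+1)^2}\sum_{|k|\le n}\frac{4\pi^2k^2}{Q^2}\le\frac{9n}Q. \tag{14}$$
Put
$$a_q=\langle s,O^qv\rangle=\frac{\sqrt{1-r^2}\,\big(\varphi(q)-\varphi(q-1)\big)}{\|x-Ox\|}.$$
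By (11), (13) and (14),
$$\sum_{q=1}^Qa_q^2\le\frac{9n}{4r^2Q}\le\frac{9\lambda\varepsilon}{64}. \tag{15}$$

Consider a chain that visits $j+1,\dots,j+Q$ inside the first quarter of the ring. Its updates preserve $\mathbb Rx\oplus Z\oplus0$. There they equal $I-B_q$, where
$$B_q=\frac\lambda4s_{j+q}s_{j+q}^\top+\frac\lambda{4Q}xx^\top,\qquad0\preceq B_q\preceq I.$$
We apply Lemma 3 to the path $u_q=W^{-(j+q)}O^qv$. Since $W$ fixes $x$, (11) gives
$$\|u_0-x\|^2=\|u_Q-x\|^2=\|v-x\|^2\le4\varepsilon .$$
Since $W=RO$, we have $u_{q-1}=W^{-(j+q)}RO^qv$. Therefore
$$u_q-u_{q-1}=2a_qs_{j+q},\qquad\langle s_{j+q},u_{q-1}\rangle=-a_q .$$
Moreover, $\langle x,u_{q-1}\rangle=\langle x,O^{q-1}v\rangle=\sqrt{1-r^2}\,\varphi(q-1)$.

If $B\succeq ww^\top$, then $w=B^{1/2}h$ for some $h$ with $\|h\|\le1$. Applying this with $w=\frac{\sqrt\lambda}2s_{j+q}$, we can choose $h_q$ with $\|h_q\|^2\le16a_q^2/\lambda$. By (13)–(15),
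$$\sum_q\|h_q\|^2\le\frac{9\varepsilon}4,\qquad\sum_qu_{q-1}^\top B_qu_{q-1}\le\frac\lambda4\sum_qa_q^2+\frac\lambda{4(2n+1)}\le\frac{9\varepsilon}{64}+2\varepsilon .$$
Lemma 3 now gives
$$1-x^\top Tx\le12\varepsilon+9\varepsilon+13\varepsilon=34\varepsilon .$$

**Step 4: FedRW is slow.** By (12), the same bound holds for every chain contained in one quarter of the ring. The remaining chains have probability at most $1/Q\le\varepsilon/4$, and they satisfy $x^\top Tx\ge-1$. Thus
$$m:=x^\top(\mathbb ET)x\ge1-35\varepsilon.$$
The starting client is uniform, so (12) also shows that $\mathbb ET$ commutes with $\Gamma$ on this block. It therefore preserves the fixed space $\mathbb Rx$ of $\Gamma$, and $m$ is an eigenvalue of $\mathbb ET$. By (2),
$$\gamma_{\rm rw}\le1-m^2\le2(1-m)\le70\varepsilon. \qquad∎$$

## Appendix B: The Inequality in Theorem 3

**Lemma 4.** *In the setting of Lemma 2, suppose that the route is reversible. Then $Y_Q$ is symmetric and*
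$$I-\sum_i\pi_iA_i^Q\preceq C_*(I-Y_Q).$$

*Proof.* The case $Q=1$ is trivial. By continuity assume $0\prec A_i\prec I$. Reversibility makes $P$ self-adjoint, so $Y_Q$ is symmetric by (7). The operator $B=A^{1/2}PA^{1/2}$ is self-adjoint with $\|B\|<1$.

Fix a unit vector $x$, and let $\nu$ be the spectral measure of $B$ at $A^{1/2}Jx$. Put $\kappa(t)=(1-z)/(1-zt)$. By (5) and (7),
$$x^\top Y_Qx=\int t^{Q-1}\,d\nu,\qquad\int\kappa\,d\nu=x^\top Yx\le x^\top\Psi x. \tag{16}$$

*Even $Q$.* By (8), $t^{Q-1}\le\kappa(t)$ on $[0,1]$. The same holds on $[-1,0]$, where $t^{Q-1}\le0$. Hence $Y_Q\preceq\Psi$, and (6) proves the claim.

*Odd $Q\ge3$.* We must now control the negative spectrum. For small $\eta>0$ we have $A^{-1}+P\succeq(1+\eta)I+P\succ0$. Since $PJx=Jx$,
$$\int\frac{d\nu}{1+t}=\langle Jx,(A^{-1}+P)^{-1}Jx\rangle\le\frac12 .$$
So $2\,d\nu/(1+t)$ becomes a probability measure $\nu'$ after adding an atom at $-1$. Then
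$$1-x^\top Y_Qx=\int\left(1-\tfrac{1+t}2t^{Q-1}\right)d\nu',\qquad1-x^\top Yx=\int\left(1-\tfrac{1+t}2\kappa(t)\right)d\nu'.$$
The second integrand takes values in $[0,1]$. For $t\ge0$ the first integrand is at least the second. For $t\le0$ the first is at least
$$1-\frac1{2Q}\left(1-\frac1Q\right)^{Q-1}\ge1-\frac2{9Q}.$$
Together with (16), this gives $I-Y_Q\succeq(1-\frac2{9Q})(I-\Psi)$. By (6), it remains to prove that $c_Q\le C_*(1-\frac2{9Q})$.

The function $\chi$ in (9) is decreasing, because $\chi'(t)=-t^{-2}+(2\sinh(t/2))^{-2}<0$. Thus $\chi(\theta/Q)\ge\chi(\theta/3)$, and (9) yields
$$c_Q\le\left(1-\frac3Q\right)C_*+\frac3Qc_3.$$
Here $c_3=\max_{0\le a\le1}(3+a+a^2-2a^3)/3<1.18$, the maximum being attained at $a=(1+\sqrt7)/6$. Since $1.29<C_*<1.3$,
$$c_Q\le C_*-\frac{0.33}Q\le C_*\left(1-\frac2{9Q}\right). \qquad∎$$

To prove the inequality in Theorem 3, apply Lemma 4 twice.

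- Take the walk $P$ and $A_i=\mathbb E[(I-\lambda\hat H)\otimes(I-\lambda\hat H)]$, with the mini-batch drawn at client $i$. Then $Y_Q=\mathbb E[T\otimes T]$.
- Take the reversible walk $P\otimes P$ on pairs of clients and $A_{(i,j)}=(I-G_i)\otimes(I-G_j)$. Then $Y_Q=\mathbb ET\otimes\mathbb ET$.

In both cases the matrices lie between $0$ and $I$, and the average of their $Q$-th powers is the corresponding FedAvg quantity. Combining the two inequalities with the weights in (1) gives
$$I-K_{\rm avg}\preceq C_*(I-K_{\rm rw}).$$
Both $K_{\rm avg}$ and $K_{\rm rw}$ are symmetric. By Lemma 1, comparing smallest eigenvalues gives $\gamma_{\rm avg}\le C_*\gamma_{\rm rw}$. ∎

## Appendix C: Sharpness in Theorem 3

Fix $M$, $\theta>0$, a small $\delta>0$ and $\beta\in(0,\pi/4)$. Put $\alpha=\delta\theta/(1+\theta)$ and
$$y=(\cos\alpha,\sin\alpha,0),\qquad b=(-\sin\beta\sin\alpha,\ \sin\beta\cos\alpha,\ \cos\beta),\qquad u_0=(-\sin\delta,\cos\delta,0).$$
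Let $u$ be the normalized projection of $u_0$ onto $b^\perp$. The four clients are indexed by $(\sigma,\tau)\in\{\pm1\}^2$, with
$$H_{\sigma,\tau}=D_{\sigma,\tau}\left(bb^\top+\frac\theta Quu^\top\right)D_{\sigma,\tau},\qquad D_{\sigma,\tau}=\operatorname{diag}(1,\sigma,\tau).$$
The four vectors $D_{\sigma,\tau}b$ span $\mathbb R^3$, so the average Hessian is positive definite. Take full gradients, uniform $\pi$, $\lambda=L=1$ and even $Q\ge\theta$. The walk keeps $\sigma$ and flips $\tau$ at every step, so it is reversible.

We let $Q\to\infty$, then $\beta\to0$, and then $\delta\to0$.

**The limit $Q\to\infty$.** For FedAvg at client $(1,1)$,
$$T\to I-bb^\top-(1-e^{-\theta})uu^\top.$$
For FedRW with $\sigma=1$, consider the projections onto $b^\perp$ and $(D_{1,-1}b)^\perp$. Both fix $y$, and their product has norm $\cos2\beta<1$ on $y^\perp$.

By first-order perturbation of a simple eigenvalue, the product of two consecutive updates has an eigenvalue $1-2\theta\langle u,y\rangle^2/Q+O(Q^{-2})$. Its spectral projection tends to $yy^\top$, and the remaining part of the product has norm bounded away from $1$. Hence, for either initial $\tau$,
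$$T\to e^{-\theta\langle u,y\rangle^2}yy^\top .$$
The other cases follow by conjugation with $D_{\sigma,\tau}$.

**The limit $\beta\to0$.** Now $b\to(0,0,1)$ and $u\to u_0$. For both methods, the limiting $T$ vanishes on the third coordinate. On the first two coordinates it equals $\operatorname{diag}(1,\sigma)\,V\operatorname{diag}(1,\sigma)$, where $\sigma$ is a uniform sign and
$$V^{\rm avg}=I-(1-e^{-\theta})u_0u_0^\top,\qquad V^{\rm rw}=e^{-\theta\sin^2(\delta-\alpha)}yy^\top .$$
Since $\rho=\operatorname{spr}(K)$ is continuous in $K$, the gaps converge to those of these limiting systems.

**The limit $\delta\to0$.** In a limiting system, the map $X\mapsto\mathbb E[\bar TX\bar T^\top]$ preserves diagonal matrices. It acts on their two entries by
$$\begin{pmatrix}V_{11}^2&V_{12}^2/M\\ V_{12}^2/M&V_{22}^2\end{pmatrix}.$$
The quantity $\mathbb E\|\Phi_t\|_F^2$ is the trace of the $t$-th iterate of this map at $X=I$. So $\rho$ is the largest eigenvalue of the displayed matrix.

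In both systems, $V_{11}\to1$, $V_{12}=O(\delta)$, and $V_{22}$ tends to a limit in $[0,1)$. Therefore $\gamma=1-V_{11}^2+O(\delta^4)$, which gives
$$\gamma_{\rm avg}=2(1-e^{-\theta})\delta^2+O(\delta^4),$$
$$\gamma_{\rm rw}=2\left(\alpha^2+\theta(\delta-\alpha)^2\right)+O(\delta^4)=\frac{2\theta}{1+\theta}\,\delta^2+O(\delta^4).$$
The ratio tends to $(1-e^{-\theta})(1+1/\theta)$. Choosing the maximizing $\theta$ gives finite instances with slowdown arbitrarily close to $C_*$.

Finally, in any such instance replace $P$ by $(1-\eta)P+\frac\eta4\mathbf 1\mathbf 1^\top$. This walk is reversible and irreducible, and its gap tends to that of $P$ as $\eta\to0$. ∎
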